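# Convergence of Decentralized Optimal Control of Current-Limited Converters on Sufficiently Strong Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converter that tracks power or voltage setpoints must do so within its current rating. Streitmatter, Joswig-Jones and Zhang recently gave a projected gradient controller for this task and proved that it converges for one converter on an infinite bus. For several converters running it side by side, they observed convergence in simulation and left a guarantee open.

In this paper, we give such a guarantee for any number of converters on a linear network in quasi-steady state. Under an explicit small-gain condition, the unmodified controllers converge geometrically to a unique equilibrium without communication, even with bounded asynchrony and bounded in-order delays. For lightly regularized $(P,Q)$ tracking in per unit with costs of condition number $\chi$, a short-circuit ratio of $10\sqrt\chi$ suffices. If the converters update together and smooth their voltage estimates enough, any ratio above $1+K$ suffices, where $K=(\chi+1)/(2\sqrt\chi)$. Below $\max\{2,K\}$ uniqueness can fail, so the critical ratio is located to within one unit. A matrix inequality gives a corresponding guarantee for smoothed $(P,V^2)$ tracking on inductive networks.

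## I. Introduction

Solar plants, batteries and large electronic loads reach the grid through converters that tolerate very little overcurrent. After a disturbance, many of them may face infeasible setpoints at once. Each then moves its current to make the best use of its rating, and in doing so changes the voltage seen by the others.

For one converter, the feasible output region is convex [2]. Streitmatter, Joswig-Jones and Zhang [1] use this to build a controller that takes a projected gradient step in a lifted matrix variable and then recovers a physical current. Their main result, Theorem 2 of [1], gives convergence on an infinite bus for a small enough step, with no rate. They name convergence guarantees for networks as future work, and a later revision of [1] adds the existence of a Nash equilibrium. To our knowledge, uniqueness and convergence have remained open.

Nearby results treat other settings. The safe gradient flow controller of [3] is designed for one inverter, and the network analysis of [4] concerns droop control with power limits. Contraction arguments give uniqueness for constant-power injections [5], [6], and the ratio 2 that appears below is the familiar limit for such injections. Local reactive power control has been analyzed on linearized networks [7], [8].

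In this paper, we prove convergence for networks of the controllers of [1], with quadratic outputs and circular current limits. The conditions allow meshed and lossy networks. Those for power and voltage tracking do not involve the setpoints, however infeasible. We also show that some condition is needed: for $(P,Q)$ tracking, the required grid strength grows like the square root of the condition number of the cost.

The argument draws on several known ideas. We measure distance from equilibrium by individual regrets, as in [9], and bound the length of a descent path by the square root of its cost gap, as in [10], [11]. The timing model follows [12], and the reactance-weighted norm used for voltage tracking follows [7], [8].

The paper is organized as follows. Section II extends the model of [1] to a network. Section III bounds how each converter's optimum depends on the voltage it sees. Section IV presents the controller and the convergence theorems, the first of which contains Theorem 2 of [1] and adds a rate to it. Section V proves the lower bound and works out an example, and Section VI concludes.

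## II. Model and Problem Formulation

### A. Network Model

We identify dq vectors with complex numbers, write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and absorb the factor $3/2$ into the power base. As in [1], the network is balanced and in quasi-steady state, and current commands are realized exactly. The terminal voltages of $N$ converters are
$$V=E+ZI,\qquad |I_i|\le r_i,$$
where $E\in\mathbb C^N$ and $Z\in\mathbb C^{N\times N}$. Currents within these limits are called *safe*.

Converter $i$ models the grid as a source behind an impedance $z_i$. It infers the source voltage $U_i=V_i-z_iI_i$ from local measurements, so
$$U=E+CI,\qquad C=Z-\operatorname{diag}(z_i). \tag{1}$$
For safe currents, $U_i$ lies in the closed disk $\mathcal U_i$ with center $E_i$ and radius $d_i=\sum_l|C_{il}|r_l$. We assume throughout that $\underline u_i:=|E_i|-d_i>0$. Grid strength is measured by
$$\mathrm{SCR}=\min_i\frac{|E_i|}{|z_i|r_i+d_i}.$$
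For $z_i=Z_{ii}$, the denominator is $\sum_l|Z_{il}|r_l$, and this is the multi-infeed short-circuit ratio.

### B. Optimal Control Problem

We drop the index when discussing one converter and call its current $x$. Its outputs are $P+jQ=U\bar x+z|x|^2$ and $V^2=|U+zx|^2$. Any two of $P,Q,V^2$ can be written as
$$S(x,U)=A(\bar Ux)+|x|^2b+|U|^2b_0,$$
where $A:\mathbb C\to\mathbb R^2$ is real-linear and $b,b_0\in\mathbb R^2$.

The controller of [1] needs $A$ to be invertible, and we assume this. It always holds for $(P,Q)$. It holds for $(P,V^2)$ if $\operatorname{Im}z\ne0$, and for $(Q,V^2)$ if $\operatorname{Re}z\neq0$. Put
$$c=\frac{A^{-1}b}{\bar U},\qquad \theta=\frac{2r|A^{-1}b|}{\underline u}.$$
Then $S$ depends on $x$ only through $x+|x|^2c$. For safe $x,\tilde x$ and $U\in\mathcal U$,
$$\big|x-\tilde x+(|x|^2-|\tilde x|^2)c\big|\ge(1-\theta)|x-\tilde x|. \tag{2}$$

Each converter seeks to solve
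$$\min_{|x|\le r}\ \Phi(x,U):=f(S(x,U))+\rho|x|^2. \tag{3}$$
Here $\rho>0$, and $f:\mathbb R^2\to\mathbb R$ has an $L$-Lipschitz gradient and is $m$-strongly convex, with $m=0$ allowed. Different converters may use different outputs and costs. Two cases receive sharper results.

1) *Power trackers* use $(P,Q)$, so that $A$ is an isometry, $b_0=0$ and $\theta=2r|z|/\underline u$. We require $f\in C^2$, $L\le\chi m$, $\theta<1$, and light regularization:
$$4\rho\le m\,\underline u^2(1-\theta)^2. \tag{4}$$
The cost $\frac12(S_1-S_1^{\rm ref})^2+\frac\gamma2(S_2-S_2^{\rm ref})^2$ of [1] has $\chi=\max\{\gamma,1/\gamma\}$. We write
$$K=\frac{\chi+1}{2\sqrt\chi}\in[1,\sqrt\chi].$$

2) *Voltage trackers* use $(P,V^2)$ with this quadratic cost, $\gamma>0$, and $z=jX_f$, where $0<X_fr<\underline u$. Any filter resistance is included in $C$.

### C. Relation to the Single-Converter Problem

A safe $I$ is an *equilibrium* if every $I_i$ solves (3) at the voltage $U_i$ given by (1). If $z_i=Z_{ii}$, then $U_i$ does not depend on $I_i$, and equilibria are exactly the Nash equilibria. If $z_i$ is the filter impedance, the converter needs no network data. The setting of Theorem 2 of [1] is $N=1$ and $C=0$.

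## III. Sensitivity of the Optimal Current

We measure a converter's suboptimality by the square root of its regret,
$$h(x,U)=\Big(\Phi(x,U)-\min_{|\xi|\le r}\Phi(\xi,U)\Big)^{1/2}.$$

**Lemma 1.** *For $U\ne0$, problem (3) has a unique solution $x_\star=B(U)$. With $\lambda=\nabla f(S(x_\star,U))$, it is characterized among safe currents by the existence of $M>0$ and $\mu\ge0$ such that $\mu(r^2-|x_\star|^2)=0$ and*
$$\lambda\cdot A(\bar U\xi)=-2M\langle x_\star,\xi\rangle\ \ \forall\xi\in\mathbb C,\qquad M=\rho+\mu+\lambda\cdot b. \tag{5}$$
*Let $p_0=r\|A\|+2|b_0|\max_{\mathcal U}|U|$. The constants*
$$\sigma=\frac{m\,\underline u^2\max\{1-\theta,0\}^2}{2\|A^{-1}\|^2}+\inf_{\mathcal U}M,\qquad \Lambda^2=\frac{Lp_0^2}2+r^2\sup_{\mathcal U}\frac M{|U|^2}$$
*are positive and finite. For safe $x$ and $U,\tilde U\in\mathcal U$,*
$$h(x,U)\ge\sqrt\sigma\,|x-B(U)|,\qquad |h(x,U)-h(x,\tilde U)|\le\Lambda|U-\tilde U|. \tag{6}$$
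*In particular, $B$ is $(\Lambda/\sqrt\sigma)$-Lipschitz on $\mathcal U$.*

*Proof.* Replace $|x|^2$ in (3) by a variable $\ell$ with $|x|^2\le\ell\le r^2$. This problem is convex and strictly feasible. Its KKT conditions give (5), with multipliers $M,\mu\ge0$ for the two inequalities. Taking $\xi=c$ yields
$$M(1+2\langle x_\star,c\rangle)=\rho+\mu. \tag{7}$$
Hence $M>0$, which forces $\ell=|x_\star|^2$, and $M\ge\rho/(1+\theta)$ on $\mathcal U$. If $|x_\star|=r$, the first equation of (5) determines and bounds $M$. Otherwise $\mu=0$ and the second equation does.

Let $y=S(x,U)$, $y_\star=S(x_\star,U)$ and $\mathcal D=f(y)-f(y_\star)-\lambda\cdot(y-y_\star)\ge0$. Expanding with (5),
$$\Phi(x,U)-\Phi(x_\star,U)=\mathcal D+M|x-x_\star|^2+\mu(r^2-|x|^2). \tag{8}$$
This proves uniqueness and the sufficiency of (5). Since $\mathcal D\ge\frac m2|y-y_\star|^2$, (2) gives the first bound in (6).

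By Danskin's theorem, $h^2$ is differentiable in $U$. Its derivative in the direction $\Delta$ is
$$(\nabla f(y)-\lambda)\cdot\partial_US(x,U)\Delta+\lambda\cdot A\big(\bar\Delta(x-x_\star)\big).$$
For the first term, use $|\nabla f(y)-\lambda|^2\le2L\mathcal D$ and $\|\partial_US\|\le p_0$. For the second, use (5) with $\xi=\bar\Delta(x-x_\star)/\bar U$. Cauchy–Schwarz and (8) then give
$$|\nabla_Uh^2|\le p_0\sqrt{2L\mathcal D}+\frac{2Mr}{|U|}|x-x_\star|\le2\Lambda h.$$
Thus $\sqrt{h^2+\epsilon}$ is $\Lambda$-Lipschitz on $\mathcal U$ for every $\epsilon>0$, and so is $h$. The last claim is (6) at $x=B(\tilde U)$. ∎

For the two kinds of trackers, the sensitivity can be bounded independently of the setpoints. The next two lemmas are proved in the Appendix.

**Lemma 2.** *For a power tracker, at almost every $U\in\mathcal U$,*
$$\|DB(U)\|\le\frac r{|U|}\max\Big\{K,\frac1{1-\theta}\Big\}.$$
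*Hence $B$ is $(r/u^\circ)$-Lipschitz on $\mathcal U$, where $u^\circ=\underline u\min\{1/K,\,1-\theta\}$.*

**Lemma 3.** *For a voltage tracker, let*
$$n_1=\max\Big\{\frac{r^2}{8\gamma X_f(\underline u-X_fr)^2},\frac r{\underline u}\Big\},\quad n_2=2\gamma X_f\Big(1+\frac{X_fr}{\underline u}\Big)^2+\frac r{2\underline u},\quad n_3=\frac1{4X_f}.$$
*Then for $U,\tilde U\in\mathcal U$, $\Delta=U-\tilde U$ and every $p\in\mathbb C$,*
$$\big\langle\Delta+p,\ j(B(U)-B(\tilde U))\big\rangle\le n_1|\Delta|^2+n_2|\Delta+p|^2+n_3|p|^2. \tag{9}$$

By Lemma 2, a power tracker also satisfies (9), with $n_1=n_2=r/(2u^\circ)$ and $n_3=0$.

## IV. Dynamic Controller

### A. The Local Update

We first recall the update of [1]. Viewing $x$ as a vector in $\mathbb R^2$, let
$$W(x)=\begin{bmatrix}xx^\top&x\\x^\top&1\end{bmatrix},\qquad \mathcal W=\{W\in\mathbb S^3_+:\ W_{11}+W_{22}\le r^2,\ W_{33}=1\}.$$
For a symmetric $W$, put $\xi=W_{13}+jW_{23}$ and $\ell=W_{11}+W_{22}$, and define
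$$F_U(W)=f\big(A(\bar U\xi)+\ell b+|U|^2b_0\big)+\rho\ell.$$
On $\mathcal W$ we have $|\xi|^2\le\ell\le r^2$. So $W(B(U))$ minimizes $F_U$ there, by the proof of Lemma 1.

Throughout, the step size satisfies $0<\alpha\le1/\hat L$, where $\hat L$ is a Lipschitz constant of $\nabla F_U$ in the Frobenius norm for all $U\in\mathcal U$. The update $x^+=\mathcal A(x,U)$ has two parts.

1. Project $W(x)-\alpha\nabla F_U(W(x))$ onto $\mathcal W$. Call the result $W_P$, with coordinates $(\xi,\ell)$.
2. Let $x^+$ be the smallest current with the same outputs, that is, with $x^++|x^+|^2c=\xi+\ell c$.

The function $t\mapsto|\xi+(\ell-t)c|^2-t$ is nonnegative at $0$ and nonpositive at $\ell$. Its smallest root is $|x^+|^2$. Therefore $x^+$ exists and $|x^+|^2\le\ell\le r^2$, so every update is safe.

Let $D=1+2r^2$ and let $h_{\max}$ be the maximum of $h$ over safe $x$ and $U\in\mathcal U$. Define
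$$q=\Big(1-\frac{\alpha\sigma}{4D+2\alpha\sigma}\Big)^{1/2},\qquad
\Gamma=\begin{cases}\dfrac4{1-\theta}\sqrt{\dfrac{D(1+\theta^2/r^2)}\sigma},&\theta<1,\\[2ex] \max\Big\{4\sqrt{\dfrac D\sigma},\dfrac{\theta h_{\max}}{r\rho}\Big\},&\theta\ge1.\end{cases}$$
The next lemma bounds the distance a converter moves by the decrease in $h$. The constant $\Gamma$ does not depend on the step size.

**Lemma 4.** *For safe $x$ and $U\in\mathcal U$,*
$$h(x^+,U)\le q\,h(x,U),\qquad |x^+-x|\le\Gamma\big(h(x,U)-h(x^+,U)\big).$$

*Proof.* Write $h=h(x,U)$, $h_+=h(x^+,U)$ and $h_P^2=F_U(W_P)-\min_{\mathcal W}F_U$. Then
$$h_P^2-h_+^2=\rho(\ell-|x^+|^2)\ge0. \tag{10}$$
Let $\delta=\|W_P-W(x)\|$ and $R=\|W(x)-W(x_\star)\|$. By (6),
$$R^2\le2D|x-x_\star|^2\le2Dh^2/\sigma.$$
The projected gradient inequality [13, Lemma 2.3] states that, for all $W\in\mathcal W$,
$$2\alpha\big(F_U(W_P)-F_U(W)\big)\le\|W(x)-W\|^2-\|W_P-W\|^2.$$
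Taking $W=W(x)$ and $W=W(x_\star)$ gives
$$\delta^2\le2\alpha(h^2-h_P^2),\qquad 2\alpha h_P^2\le2R\delta-\delta^2. \tag{11}$$
If $\delta=0$, then $h=h_P=0$. If $h=0$, then $h_+=0$ and $x^+=x=x_\star$. So we may assume that both are positive.

By (11),
$$h_P^4\le\frac{R^2\delta^2}{\alpha^2}\le\frac{4D}{\alpha\sigma}h^2(h^2-h_P^2).$$
Since $h_P^4\ge2h^2h_P^2-h^4$, this yields $h_+\le h_P\le qh$.

Again by (11), $h_P^2\le(2R/\delta-1)(h^2-h_P^2)$. Rearranging,
$$\delta\le\frac{2R(h^2-h_P^2)}{h^2}\le4\sqrt{2D/\sigma}\,(h-h_P). \tag{12}$$
Also $\delta^2\ge2|\xi-x|^2+\frac12(\ell-|x|^2)^2$ and $|c|\le\theta/(2r)$.

If $\theta<1$, then (2) and Cauchy–Schwarz give
$$(1-\theta)|x^+-x|\le\big|\xi-x+(\ell-|x|^2)c\big|\le\delta\sqrt{(1+\theta^2/r^2)/2}.$$
If $\theta\ge1$, then $x^+-\xi=(\ell-|x^+|^2)c$ and (10) give
$$|x^+-x|\le\frac\delta{\sqrt2}+\frac{\theta h_{\max}}{r\rho}(h_P-h_+).$$
In both cases (12) finishes the proof. ∎

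### B. Decentralized Projected Gradient Descent

Each converter keeps an estimate $\hat U_i$ and runs Algorithm 1. We assume there is an integer $n_0$ such that every converter updates at least once in any $n_0$ consecutive steps. An update at step $k$ uses a measurement from step $t_i(k)\in[\max\{0,k-n_0\},k]$, where $t_i$ is nondecreasing.

> **Algorithm 1: Decentralized optimal control**
>
> **Input:** a safe $I_i^0$, an estimate $\hat U_i^0\in\mathcal U_i$ (such as the first measurement), and $\beta_i\in(0,1]$.
>
> At each of its update steps $k$, converter $i$ sets
> 1. $\hat U_i^{k+1}=(1-\beta_i)\hat U_i^k+\beta_iU_i^{t_i(k)}$,
> 2. $I_i^{k+1}=\mathcal A_i(I_i^k,\hat U_i^{k+1})$.
>
> At all other steps it holds $\hat U_i$ and $I_i$.

The choice $\beta_i=1$ is the unmodified controller of [1]. By induction, all currents are safe and all estimates stay in $\mathcal U_i$.

Let
$$\varepsilon_0=\sum_i\big(h_i(I_i^0,\hat U_i^0)+|U_i^0-\hat U_i^0|\big),$$
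which is continuous in the initial state and vanishes at an equilibrium. We call Algorithm 1 *globally stable* if there is exactly one equilibrium $I^\star$, with voltage $U^\star$, and there are $c_0$ and $\eta>1$ such that from every initial state
$$\|I^k-I^\star\|+\|\hat U^k-U^\star\|\le c_0\,\varepsilon_0\,\eta^{-k}.$$

The main results of this paper are the following two theorems.

**Theorem 1.** *Algorithm 1 is globally stable, for all $\beta_i\in(0,1]$ and all step sizes and timings allowed above, if either condition holds:*

*(a) the matrix with entries $\Gamma_i\Lambda_i|C_{il}|$ has spectral radius less than 1;*

*(b) all converters are power trackers, each current is expressed in its own base ($r_i=1$), and $\mathrm{SCR}\ge10\sqrt\chi$.*

Part (a) covers all three output pairs and costs that are merely convex. It holds trivially when $C=0$, so it contains Theorem 2 of [1] and gives it a geometric rate. Changing current bases in (b) only rescales the columns of $Z$, so unequal ratings are allowed.

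**Theorem 2.** *Suppose all converters update at every step, without delay and with a common $\beta$. There is $\beta_0>0$ such that Algorithm 1 is globally stable for all $\beta\in(0,\beta_0]$ if either condition holds:*

*(a) all converters are power trackers and $\mathrm{SCR}>1+K$;*

*(b) every converter is a power or voltage tracker, $C=R+jX$ with $R,X$ real symmetric and $X\succ0$, and*
$$XN_1X+CN_2C^{\mathsf H}+RN_3R\prec X, \tag{13}$$
*where $N_1,N_2,N_3$ are the diagonal matrices of the constants in (9).*

### C. Proof of Theorem 1

*Part (a).* We bound the total distance traveled by the currents in terms of itself. Define
$$s_i^k=|I_i^{k+1}-I_i^k|,\qquad v_i^k=|\hat U_i^{k+1}-\hat U_i^k|,$$
$$h_i^k=h_i(I_i^k,\hat U_i^k),\qquad e_i^k=h_i(I_i^k,\hat U_i^{k+1})-h_i^{k+1}.$$
Lemmas 1 and 4 give
$$0\le s_i^k\le\Gamma_ie_i^k,\qquad e_i^k\le h_i^k-h_i^{k+1}+\Lambda_iv_i^k. \tag{14}$$
At update steps they also give $h_i^{k+1}\le e_i^k/(1-q_i)$.

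For $\eta>1$ and a horizon $n$, write $[a]=\sum_{k=0}^n\eta^ka^k$ for any sequence $(a^k)$. Below, $o(1)$ refers to $\eta\downarrow1$, and all implied constants are independent of $n$ and of the initial state.

Between updates, $h_i^k$ is constant, and each value lasts at most $n_0$ steps. Hence
$$[h_i]\le O(\varepsilon_0)+\frac{n_0\eta^{n_0}}{1-q_i}[e_i]. \tag{15}$$
Summing (14) by parts gives $[e_i]\le h_i^0+(1-\eta^{-1})[h_i]+\Lambda_i[v_i]$. With (15), this becomes
$$[e_i]\le O(\varepsilon_0)+(1+o(1))\Lambda_i[v_i]. \tag{16}$$

Next, let $k'<k$ be consecutive updates of converter $i$. Step 1 of the algorithm implies
$$\hat U_i^{k+1}-\hat U_i^k=(1-\beta_i)\big(\hat U_i^{k'+1}-\hat U_i^{k'}\big)+\beta_i\big(U_i^{t_i(k)}-U_i^{t_i(k')}\big).$$
By (1),
$$v_i^k\le(1-\beta_i)v_i^{k'}+\beta_i\sum_{t=t_i(k')}^{t_i(k)-1}\sum_l|C_{il}|s_l^t.$$
At the first update, the same bound holds with the first term replaced by $|U_i^0-\hat U_i^0|$ and the sum starting at $t=0$. The ranges of $t$ are disjoint, and $0<k-t\le2n_0$ in each. Therefore
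$$\big(1-(1-\beta_i)\eta^{n_0}\big)[v_i]\le O(\varepsilon_0)+\beta_i\eta^{2n_0}\sum_l|C_{il}|[s_l]. \tag{17}$$

Combining (14), (16) and (17),
$$[s_i]\le O(\varepsilon_0)+(1+o(1))\sum_l\Gamma_i\Lambda_i|C_{il}|\,[s_l].$$
Fix $\eta>1$ so close to 1 that the nonnegative matrix on the right still has spectral radius below 1. Its Neumann series gives $[s_i]=O(\varepsilon_0)$ uniformly in $n$. By (15)–(17), the same holds for $[v_i]$ and $[h_i]$.

So $I^k$ and $\hat U^k$ converge, with errors $O(\varepsilon_0\eta^{-k})$. Since $h_i^k\to0$, the limit satisfies $I_i=B_i(\hat U_i)$. Since $v_i^k\to0$, it satisfies $\hat U=E+CI$. The limit is therefore an equilibrium.

Finally, $B_i$ is $\Gamma_i\Lambda_i$-Lipschitz because $\Gamma_i\ge1/\sqrt{\sigma_i}$. Two equilibria thus satisfy
$$|I_i-\tilde I_i|\le\sum_l\Gamma_i\Lambda_i|C_{il}||I_l-\tilde I_l|,$$
which forces $I=\tilde I$.

*Part (b).* The row sums of the matrix in (a) are $\Gamma_i\Lambda_id_i$, and we show that each is below 1. Fix a converter with $d>0$. From $|E|\ge\mathrm{SCR}\,(d+|z|)$ we get $\theta\le1/5$ and
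$$\frac d{\underline u}\le\frac d{\underline u(1-\theta)^2}\le\frac d{|E|-d-4|z|}\le\frac1{\mathrm{SCR}-1}\le\frac1{9\sqrt\chi}. \tag{18}$$

The multiplier $M$ grows without bound as the setpoint becomes more infeasible, but it enters both $\Lambda$ and $\sigma$. To compare them, note that the optimal output depends only on $|U|$. By Lemma 2 and $\|\partial_xS\|\le(1+\theta)|U|$, its Lipschitz constant is at most $1+\frac32K\le\frac52\sqrt\chi$. Hence $\lambda$ varies by at most $5L\sqrt\chi\,d$ over $\mathcal U$.

By (5), $|\lambda|=2M|x_\star|/|U|$. Let $M_0=\inf_{\mathcal U}M$. At any $U$ with $|x_\star|=1$,
$$\frac M{|U|^2}=\frac{|\lambda|}{2|U|}\le\frac{M_0}{\underline u^2}+\frac{5L\sqrt\chi\,d}{2\underline u}\le\frac{M_0}{\underline u^2}+\frac{5L}{18}.$$
At any $U$ with $|x_\star|<1$, (7) and (4) give $M/|U|^2\le m/4$, which obeys the same bound. Since $p_0=1$,
$$\frac{\Lambda^2}\sigma\le\frac{\frac79L+M_0/\underline u^2}{\frac m2\underline u^2(1-\theta)^2+M_0}\le\frac{14\chi}{9\underline u^2(1-\theta)^2}.$$
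With $D=3$ and (18),
$$(\Gamma\Lambda d)^2\le48\cdot\frac{26}{25}\cdot\frac{14}9\cdot\frac1{81}<1.\qquad∎$$

### D. Proof of Theorem 2

The map $G(U)=E+C\,(B_i(U_i))_{i}$ is Lipschitz and sends $\prod_i\mathcal U_i$ into itself. Its fixed points correspond to the equilibria. We first find a norm and an $\epsilon>0$ for which
$$G_\beta=(1-\beta)\,\mathrm{Id}+\beta G$$
is a $(1-\epsilon\beta)$-contraction for all small $\beta$.

In case (a), we have $|E_i|>(1+K)d_i$ and $|E_i|>2(d_i+|z_i|r_i)$. Together these say that $d_i<u_i^\circ$. By Lemma 2, $G$ contracts the norm $\max_i|U_i|/u_i^\circ$ by the factor $\max_id_i/u_i^\circ<1$, and the claim follows.

In case (b), use $\|U\|^2=U^{\mathsf H}X^{-1}U$. Let $\Delta=U-\tilde U$ and $y=X^{-1}\Delta$, and let $\Delta_B$ be the corresponding difference of optimal currents. Since $C=j(X-jR)$,
$$\operatorname{Re}\big(\Delta^{\mathsf H}X^{-1}C\Delta_B\big)=\sum_i\big\langle\Delta_i+j(Ry)_i,\ j\Delta_{B,i}\big\rangle.$$
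Apply (9) with $p=j(Ry)_i$, noting that $\Delta+jRy=jC^{\mathsf H}y$. By (13), for some $\epsilon>0$ the sum is at most
$$(1-2\epsilon)\,y^{\mathsf H}Xy=(1-2\epsilon)\|\Delta\|^2.$$
Hence $\|G_\beta(U)-G_\beta(\tilde U)\|^2\le(1-4\epsilon\beta+O(\beta^2))\|\Delta\|^2$, and the claim follows again.

In both cases, $G$ has a unique fixed point $U^\star$. Let $a_k=\|\hat U^k-U^\star\|$, $H_k=\sum_ih_i(I_i^k,\hat U_i^k)$ and $q=\max_iq_i$. By (6), $\|U^k-G(\hat U^k)\|=O(H_k)$, and so $\|\hat U^{k+1}-\hat U^k\|=O(\beta(a_k+H_k))$. Lemmas 1 and 4 now give a constant $c_1>0$, independent of $\beta$, with
$$a_{k+1}\le(1-\epsilon\beta)a_k+c_1\beta H_k,\qquad H_{k+1}\le qH_k+c_1\beta(a_k+H_k).$$
For small $\beta$ we have $q+c_1\beta+2c_1^2\beta/\epsilon\le1-\epsilon\beta/2$. Then $a_k+\frac\epsilon{2c_1}H_k$ shrinks by the factor $1-\epsilon\beta/2$ at every step.

Finally, $\|I^k-I^\star\|=O(a_k+H_k)$ by (6). Initially $H_0\le\varepsilon_0$, and the contraction property gives $\epsilon a_0\le\|G(\hat U^0)-\hat U^0\|=O(\varepsilon_0)$. ∎

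## V. Case Studies

### A. Power Trackers Sharing a Line

Consider $N$ identical converters with $r_i=1$ and $E_i=1$ behind a common line of impedance $\zeta/N$. Each knows its exact driving-point impedance $z=\zeta/N$. Equilibria are then Nash equilibria, and $\mathrm{SCR}=1/|\zeta|$.

**Theorem 3.** *Let $\chi\ge1$ and $1<s<\max\{2,K\}$. There is such a network of power trackers, with an RL line, $\mathrm{SCR}=s$ and the quadratic cost with $\gamma=\chi$, that has at least two equilibria. On this network, Algorithm 1 is not globally stable for any step sizes or $\beta_i$.*

*Proof.* Let $\kappa=1/s$. Symmetric equilibria are the fixed points of $G(U)=1+(\zeta-z)B(U)$. This map sends the disk $|U-1|\le(1+\kappa)/2$ continuously into its interior, so $\mathrm{Id}-G$ has Brouwer degree 1 there. A fixed point near which $G$ is smooth and $\det(\mathrm{Id}-DG)<0$ has index $-1$, and hence cannot be the only one. We construct such a point for $z=0$ and then perturb.

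*Case $s<2$.* Take $\zeta=j\kappa$ and a real $U_0\in(1-\kappa,\frac12)$. Let $x_0=(U_0-1)/\zeta$, so that $|x_0|<1$, and choose the setpoint $U_0\bar x_0$. For $z=\rho=0$, the setpoint is met exactly near $U_0$. Thus
$$G(U)=1+\frac{U_0(U_0-1)}{\bar U},\qquad \det(\mathrm{Id}-DG(U_0))=1-\Big(\frac{1-U_0}{U_0}\Big)^2<0.$$
The minimizer $x_0$ is nondegenerate, so it continues to a stationary point of $\Phi$ that depends smoothly on $(U,z,\rho)$. For small $z$ and small $\rho>0$, this point satisfies (5) with $\mu=0$, and $M>0$ by (7). It is therefore $B(U)$. By the implicit function theorem, the fixed point persists with a negative determinant.

*Case $s<K$.* Let $H=\operatorname{diag}(1,\chi)$ and $e=(1+j\sqrt\chi)/\sqrt{1+\chi}$. The angle between $e$ and $H^{-1}e$ has cosine $1/K$. Let $t_\nu$ be the tangent of the signed angle from $e$ to $(H+\nu)^{-1}e$, so that $1+t_0^2=K^2$.

As $U_0$ runs over the circle $|U_0-1|=\kappa$, the point $v=1-1/U_0$ runs over the circle with center $-\kappa^2/(1-\kappa^2)$ and radius $\kappa/(1-\kappa^2)$. We can therefore choose $U_0$ with
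$$\operatorname{Re}v+t_0\operatorname{Im}v=\frac{K\kappa-\kappa^2}{1-\kappa^2}>1.$$
Fix $\nu>0$ so small that $\operatorname{Re}v+t_\nu\operatorname{Im}v>1$.

Let $w_0=|U_0|e$, define $x_0$ by $U_0\bar x_0=w_0$, and set $\zeta=(U_0-1)/x_0$. Choose the setpoint $w_0+\nu H^{-1}w_0$ and a small $\rho<\nu|U_0|^2/2$. For $z=0$, (5) holds at $x_0$ with $M=\nu|U_0|^2/2$ and $\mu>0$. So $U_0$ is a fixed point.

Nearby, $w=U\overline{B(U)}$ is determined by
$$\nabla f(w+z)+\nu w=0,\qquad |w|=|U|,$$
with $\nu$ now an unknown. The Jacobian of this system in $(w,\nu)$ is invertible because $H+\nu\succ0$, so $B$ is smooth in $(U,z)$. Differentiating shows that $dw$ is parallel to $(H+\nu)^{-1}w$, that is, $d\arg w=t_\nu\,d\log|U|$.

Since $|B|=1$ locally, $DG$ has rank one. Rotating the current by $d\phi$ gives $dU/U=jv\,d\phi$. This rotates $B$ by
$$d\arg U-d\arg w=(\operatorname{Re}v+t_\nu\operatorname{Im}v)\,d\phi.$$
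So $DG$ has the eigenvalue $0$ and an eigenvalue above 1, and $\det(\mathrm{Id}-DG)<0$. Negating $e$ negates $\zeta$, and conjugating the whole example conjugates $\zeta$, so we may take $\operatorname{Re}\zeta,\operatorname{Im}\zeta\ge0$. The fixed point persists for small $z$.

In both cases, take $\rho$ small enough for (4) and $N$ large. By Lemma 4, every equilibrium is a rest point of Algorithm 1. ∎

By Theorems 2(a) and 3, the critical short-circuit ratio for smoothed power tracking lies in
$$\big[\max\{2,K\},\ 1+K\big].$$
It equals 2 for equal weights, and it lies between 5.05 and 6.05 for $\gamma=100$. Since $K\ge\sqrt\chi/2$, the order $\sqrt\chi$ in Theorem 1(b) is also optimal. In particular, no fixed grid strength gives global stability for all the convex costs allowed in [1].

### B. Voltage Trackers on a Meshed Network

Take $r_i=|E_i|=1$, $\gamma=1$ and $X_f=0.1$, values that appear in the simulations of [1]. Suppose $X\succ0$, $R=\varrho X$ with $0\le\varrho\le0.3$, and $d_i\le0.24$ for all $i$. Then $\underline u_i\ge0.76$, so $n_1<2.87$, $n_2<0.92$ and $n_3=2.5$. Since $\|X\|\le0.24$, the left side of (13) is at most
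$$(2.87+1.09\cdot0.92+0.09\cdot2.5)X^2\preceq0.99X.$$
Theorem 2(b) thus applies to any number of converters, any topology and any setpoints. The aggregate network impedance $d_i$ may be 2.4 times the filter reactance.

## VI. Conclusion

In this paper, we extended the convergence theorem of [1] from one converter to networks of converters that use only local measurements. Under explicit coupling conditions, the equilibrium is unique and the currents approach it safely at a geometric rate. For power tracking, the required short-circuit ratio has order $\sqrt\chi$, and with smoothed estimates it is determined to within one unit.

Some questions remain. The equilibrium is optimal for each converter given its voltage, but it need not minimize the total cost. We have not optimized the constant 10 or the threshold $\beta_0$. Condition (13) is only sufficient, and we do not claim that it covers the 14-bus simulation of [1]. Line and inner-loop dynamics are outside the model.

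## Appendix: Proofs of Lemmas 2 and 3

Both lemmas are trivial if $\mathcal U$ is a point. Otherwise, rotational symmetry gives $B(ue^{j\vartheta})=e^{j\vartheta}x(u)$, where $x(u)$ is Lipschitz by Lemma 1. We work at a real $U=u$ where $x'(u)$ exists. For real $s,t$,
$$DB\,(s+jt)=x's+j\frac xu\,t. \tag{19}$$

The multipliers are differentiable at such a point. If $|x|<r$, then $\mu=0$ nearby and $M=\rho+\lambda\cdot b$. If $|x|=r$, then $M=-u\,\lambda\cdot A(x)/(2|x|^2)$ nearby, and $\langle x,x'\rangle=0$ because $|x|$ is maximal. In both cases $\mu'\langle x,x'\rangle=0$.

### A. Proof of Lemma 2

If $x=0$, then (5) gives $\nabla f(0)=0$ and $B\equiv0$. Otherwise, define $\omega$ by $u\bar x'=\omega\bar x$, and put $a=\operatorname{Re}\omega$. By (19),
$$\|DB\|=\frac{|x|}u\,\mathsf n(\omega),\qquad \mathsf n(\omega)=\frac{|\omega+1|+|\omega-1|}2.$$
The function $\mathsf n$ is convex. We will write $\omega$ as a convex combination of two points at which $\mathsf n$ is easy to bound.

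Let $w=u\bar x$ and $\nu=2M/u^2$. Conditions (5) become
$$\nabla f(w+z|x|^2)=-\nu w,\qquad \nu\big(\tfrac12u^2+\langle w,z\rangle\big)=\rho+\mu. \tag{20}$$
Rotate the output plane by a fixed angle so that $w>0$ at the point considered, and let $e_1$ be the unit real vector. Put
$$H=\nabla^2f,\qquad T=(H+\nu)^{-1}H,\qquad \tau=\frac{2zw}{u^2},\qquad \kappa=-\frac{u\nu'}\nu.$$
Then $0\preceq T\preceq\mathrm{Id}$ and $|T\tau|\le|\tau|\le\theta$. In particular, $g:=1+\operatorname{Re}(T\tau)\ge1-\theta$.

Differentiating the first equation of (20) gives
$$1+\omega=v-aT\tau,\qquad v=\kappa\nu(H+\nu)^{-1}e_1,\qquad \operatorname{Re}v=1+ag. \tag{21}$$

We claim that $0<\operatorname{Re}v\le1$. If $|x|=r$, then $a=0$ and $\operatorname{Re}v=1$. If $|x|<r$, differentiating the second equation of (20) gives $\kappa(1+\operatorname{Re}\tau)=2+\langle1+\omega,\tau\rangle$. Substituting (21),
$$\kappa g=2-a\langle T\tau,\tau\rangle. \tag{22}$$
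Also $\nu\le2\rho/(u^2(1-\theta))$ by (7). If $a>0$, then (22) and (4) give
$$\operatorname{Re}v\le\frac2{1-\theta}\cdot\frac\nu m\le1,$$
which contradicts (21). So $a\le0$. Then $\operatorname{Re}v\le1$ by (21), and $\kappa>0$ by (22). This proves the claim.

Write $\varphi=\operatorname{Re}v$, so that $1-\varphi=-ag$. By (21),
$$\omega=\varphi\Big(\frac v\varphi-1\Big)+(1-\varphi)\Big(\frac{T\tau}g-1\Big).$$
The Kantorovich inequality [14, Sec. 7.4] gives $|Qy||y|\le K\langle Qy,y\rangle$ for every positive definite $Q$ of condition number at most $\chi$. With $Q=(H+\nu)^{-1}$, this is $|v|\le K\varphi$. The point $v/\varphi-1$ is purely imaginary, so
$$\mathsf n\Big(\frac v\varphi-1\Big)=\frac{|v|}\varphi\le K,\qquad \mathsf n\Big(\frac{T\tau}g-1\Big)\le1+\frac{|T\tau|}g\le\frac1{1-\theta}.$$
Convexity of $\mathsf n$ proves the derivative bound. The Lipschitz bound follows because $\mathcal U$ is convex. ∎

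### B. Proof of Lemma 3

Differentiate the first equation of (5) in $u$ and take $\xi=x'$. Using $M'=\mu'+\lambda'\cdot b$ and $\mu'\langle x,x'\rangle=0$, we get
$$\lambda'\cdot\big(uA(x')+2\langle x,x'\rangle b\big)=-2M\langle x',\,x'-x/u\rangle. \tag{23}$$
Let $w=jx$, $a=\operatorname{Im}w$ and $V=u+X_fw$, so that $P=ua$. Put $V_d=\operatorname{Re}V\ge\underline u-X_fr>0$ and $g=\langle V,w'\rangle/V_d$. Then $w'=g+ja'V/V_d$, and (23) reads
$$ua'(ua'+a)+4\gamma X_fV_d^2(g+X_fg^2)=-2M\langle w',\,w'-w/u\rangle. \tag{24}$$
For $\Delta=s+jt$ and $\psi=\Delta+p$, we bound
$$J=\langle\psi,\,jDB\,\Delta\rangle=\langle\psi,\ w's+jwt/u\rangle.$$

If $|w'|\le r/u$, then
$$J\le\sqrt2\,\frac ru|\psi||\Delta|\le\frac ru|\Delta|^2+\frac r{2u}|\psi|^2.$$

If $|w'|>r/u$, the right side of (24) is negative. Since $|a|\le r$, it follows that
$$g+X_fg^2\le\frac{r^2-(ua')^2}{8\gamma X_fV_d^2}.$$
Expanding $J$ and using Young's inequality,
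$$J\le(g+X_fg^2)s^2+\frac{|p|^2}{4X_f}+\frac{|V|}{V_d}|a's||\psi|+\frac r{2u}\big(|\psi|^2+t^2\big).$$
The third term is at most
$$\frac{(ua's)^2}{8\gamma X_fV_d^2}+\frac{2\gamma X_f|V|^2}{u^2}|\psi|^2,$$
so the terms in $a'$ cancel. Also $|V|/u\le1+X_fr/\underline u$.

In both cases, $J\le n_1|\Delta|^2+n_2|\psi|^2+n_3|p|^2$. By rotational symmetry, this holds at almost every point of $\mathcal U$, for all $\Delta$ and $p$. Since $J$ is linear in $DB$, integrating along the segment from $\tilde U$ to $U$ gives (9) for almost all pairs. Continuity of $B$ extends it to all pairs. ∎
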